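# ON THE SET OF ALL EQUILIBRIA OF A CLAMPED VON KÁRMÁN PLATE CONTROLLED BY A PERPENDICULAR LOAD

Claude

*Autonomous unpublished manuscript*

*Summary.* A simply connected clamped plate without in-plane edge forces is controlled by a perpendicular load of unrestricted size. We show that this load controls the whole solution set of the von Kármán equations. Let finitely many shapes be given, together with indices satisfying the Morse relations. Then some smooth load has exactly that many equilibria, all nondegenerate, with the given indices and arbitrarily close in $L^2$ to the given shapes. The Morse relations are also necessary.

In particular, every shape is close in $L^2$ to the unique equilibrium of some load, and every nonempty compact subset of $L^2$ is a limit of complete solution sets. For costs that depend only on the state and are continuous in $L^2$, the best-case and worst-case optimal values have the same limit as the bound on the load increases. For an $H^1$ cost and a smooth boundary this can fail.

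*Key words:* von Kármán equations, multiple equilibria, Morse index, approximate controllability, homogenization.

*AMS Subject classification:* 74K20, 74G35, 49J20, 35B27, 58E05.

## 1. THE STATE PROBLEM AND THE MAIN THEOREM

Throughout, $\Omega\subset\mathbb R^2$ is a bounded simply connected domain with a Lipschitz boundary $\Gamma$. We write $[u,w]=\operatorname{cof}D^2u:D^2w$.

**Problem I.** *Given $v\in L^2(\Omega)$, find $y,\Phi$ satisfying*
$$\Delta^2y=[\Phi,y]+v,\qquad \Delta^2\Phi=-[y,y]\quad\text{in }\Omega,\tag{1.1}$$
$$y=\partial_ny=\Phi=\partial_n\Phi=0\quad\text{on }\Gamma.\tag{1.2}$$

This is the clamped case, with zero boundary data, of the state problem of Bock, Hlaváček and Lovíšek [2].

The scalar product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)_0$ and $|\cdot|_0$. The space $V=H_0^2(\Omega)$ carries the scalar product
$$((u,w))=\int\Delta u\,\Delta w=\int D^2u:D^2w$$
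and the norm $\|\cdot\|$. The letters $c,K$ denote positive constants. The form
$$B(\varphi,u,w)=\int\varphi\,[u,w]=-\int\operatorname{cof}D^2\varphi\,\nabla u\cdot\nabla w\tag{1.3}$$
is symmetric on $V^3$. Define $C(u,w)\in V$ by $((C(u,w),\varphi))=B(\varphi,u,w)$. Then
$$\|C(u,w)\|\le|uD^2w|_0,\qquad \|C(u,w)\|\le|\nabla u|_{L^4}|\nabla w|_{L^4}.\tag{1.4}$$
In particular, $C$ maps weakly convergent sequences to strongly convergent ones.

The weak solutions of Problem I are the pairs $(y,-C(y,y))$ in which $y$ is a critical point of
$$E_v(y)=\tfrac12\|y\|^2+\tfrac14\|C(y,y)\|^2-(v,y)_0 .$$
We call such $y$ *equilibria* and denote their set by $\mathscr S(v)$.

**Definition 1.1.** A functional is *regular* if it has finitely many critical points and all of them are nondegenerate. Its *portrait* is the list $(y_i,m_i)_{i=1}^k$ of all its critical points with their Morse indices. A functional on $V$ *$\varepsilon$-realizes* a list $(z_i,m_i)_{i=1}^k$, $z_i\in L^2(\Omega)$, if it is regular and has a portrait $(y_i,m_i)_{i=1}^k$ with $|y_i-z_i|_0<\varepsilon$ for all $i$.

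**Theorem 1.1.** *Let $z_1,\dots,z_k\in L^2(\Omega)$ be arbitrary, not necessarily distinct. Let the integers $m_i\ge0$ satisfy*
$$\sum_{i=1}^kt^{m_i}=1+(1+t)\sum_{j\ge0}r_jt^j\quad\text{with integers }r_j\ge0.\tag{1.5}$$
*Then for every $\varepsilon>0$ there is a load $v\in C_c^\infty(\Omega)$ for which Problem I has exactly $k$ equilibria $y_1,\dots,y_k$. Each $y_i$ is nondegenerate, has the Morse index $m_i$, and satisfies $|y_i-z_i|_0<\varepsilon$.*

**Remark 1.1.** Condition (1.5) is necessary. It holds for every regular $C^2$ functional on a Hilbert space which is bounded below, satisfies the Palais–Smale condition and has finite indices [3]. This applies to every regular $E_v$, because $E_v$ is coercive and its gradient is a compact perturbation of the identity.

The loads we construct oscillate on many scales, and we do not estimate their size. For smooth $\Gamma$, the $L^2$ norm cannot be replaced by the $H^1$ norm (Theorem 6.2).

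**Remark 1.2.** For small loads the equilibrium is unique, and the control problem was treated in [1]. For existence, bifurcation and examples of nonuniqueness see [4], [8]. The paper [2] admits large loads and introduces a cost involving all equilibria, without describing their set. For other multistate control problems see [10] and, recently, [16].

The closest results known to us are realization theorems for parabolic equations, such as those of Dancer and Poláčik [6] and Vakulenko [14]. There one chooses coefficients, nonlinearities or domains to obtain prescribed dynamics on an invariant manifold. In Theorem 1.1 the equation and the domain are fixed. The right-hand side alone prescribes the shapes of the solutions and excludes all further solutions.

Several known ideas enter the proof.

- Lemma 2.2 uses the corrugations of convex integration; compare Lewicka and Pakzad [9].
- Section 3 uses oscillating test functions [12]. Periodically wrinkled plates were studied by Velčić [15].
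- Prescribing a quadratic form on a cluster of eigenfunctions goes back to Colin de Verdière [5]. Our cluster is suggested by the fact that centres of dilatation in an infinite isotropic body do not interact [7].
- Section 5 adapts approximation by ridge functions [13]. Neural networks were used for realization problems in [14].

We shall work with the larger classes $\mathscr E_\tau$, $\tau>0$, of functionals
$$E(y)=\tfrac12\|y\|^2-\tfrac12B(F,y,y)+\frac1{8\tau}\|C(y,y)\|^2-((g,y)),\qquad F,g\in V.\tag{1.6}$$
We call $F$ the *prestress*. Thus $E_v\in\mathscr E_{1/2}$, and its prestress is zero.

**Definition 1.2.** A list is *attainable* if for every $\varepsilon>0$ there is $\tau_*$ such that, for each $\tau\ge\tau_*$, some member of $\mathscr E_\tau$ $\varepsilon$-realizes it.

An $L^2$ limit of attainable lists with fixed indices is attainable. Sections 2 and 3 show that attainable lists are realized by actual loads. Sections 4 and 5 show that every list satisfying (1.5) is attainable. We shall often use the following elementary fact.

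**Lemma 1.1.** *Let $P$ be a smooth regular function on $\mathbb R^N$ with portrait $(s^i,m_i)$, and let $W$ be a Hilbert space, possibly $\{0\}$. Suppose that $P_n(s,w)\to P(s)+\frac12\|w\|_W^2$ in $C^2$ on bounded sets, and that the critical points of $P_n$ are uniformly bounded. Then $P_n$ is regular for large $n$, and its portrait converges to $((s^i,0),m_i)$.*

*Proof.* On bounded sets, the derivative of the limit is bounded away from zero outside any neighbourhoods of the points $(s^i,0)$. Near these points the inverse function theorem applies, and the index is locally constant. Q.E.D.

## 2. A PRESTRESS PRODUCED BY THE PERPENDICULAR LOAD

For $\varphi_n,\theta_n\in C_c^\infty(\Omega)$ define selfadjoint operators $A_n$ on $V\times V$ by
$$((A_nU,U))=\|z\|^2-B(\varphi_n,z,z)-2B(\theta_n,z,f)-\|f\|^2,\qquad U=(z,f).$$

**Definition 2.1.** The sequence $(\varphi_n,\theta_n)$ is *admissible with moduli $a,b>0$* if it is bounded in $L^\infty$ and
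$$\|z\|^2-B(\varphi_n,z,z)\ge c\|z\|^2+|\theta_nD^2z|_0^2\quad\text{for all }n\text{ and }z\in V,\tag{2.1}$$
$$A_n^{-1}w\rightharpoonup A^{-1}w\quad\text{for all }w\in V\times V,\quad\text{where }A(z,f)=(az,-bf).\tag{2.2}$$

Testing $A_nU$ with $(z,-f)$ shows that, under (2.1), the inverses exist and are uniformly bounded.

Fix $\tau>0$, let $F_n\to F$ and $g_n\to g$ in $V$, and put
$$G_n(z)=\tfrac12\|z\|^2-\tfrac12B(\varphi_n+F_n,z,z)+\frac1{8\tau}\|C(z,z)+2\sqrt\tau\,C(\theta_n,z)\|^2-((g_n,z)),$$
$$G(z)=\frac a2\|z\|^2-\tfrac12B(F,z,z)+\frac1{8\tau b}\|C(z,z)\|^2-((g,z)).$$
Expanding in $y=z+\sqrt\tau\,\theta_n$, we find
$$G_n(z)=E_n(z+\sqrt\tau\,\theta_n)+\text{const},\tag{2.3}$$
where $E_n\in\mathscr E_\tau$ has the prestress $\varphi_n+F_n+\frac12C(\theta_n,\theta_n)$.

**Lemma 2.1.** *Let $(\varphi_n,\theta_n)$ be admissible with moduli $a,b$, and let $G$ be regular with portrait $(y_i,m_i)$. Then for large $n$ the functional $G_n$ is regular with a portrait $(y_i^n,m_i)$, and $y_i^n\rightharpoonup y_i$ in $V$.*

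*Proof.* (i) *A bound for all critical points.* Let $G_n'(z)=0$, and put $p=C(\theta_n,z)$, $q=\tau^{-1/2}C(z,z)$. The third term of $G_n$ contributes to $G_n'(z)z$ the amount
$$((p+\tfrac12q,p+q))=\tfrac32\|p+\tfrac12q\|^2+\tfrac18\|q\|^2-\tfrac12\|p\|^2 .$$
By (1.4) and (2.1),
$$c\|z\|^2+\tfrac18\|q\|^2\le\sqrt\tau\,\|F_n\|\,\|q\|+\|g_n\|\,\|z\|.$$
Hence $z,p,q$ are bounded independently of $n$.

(ii) *The number of critical points.* We have
$$G_n(z)=\max_f\{\tfrac12((A_nU,U))+N_n(U)\},\qquad N_n(U)=-\tfrac12B(F_n+\tau^{-1/2}f,z,z)-((g_n,z)).$$
The same formula holds for $G$ with the subscripts omitted. The maximum is attained at $f=-p-\frac12q$. Thus the critical points correspond, through $w=A_nU$, to the zeros of $w+N_n'(A_n^{-1}w)$. These zeros are uniformly bounded by (i).

By (1.4), if $U_n\rightharpoonup U$ and $H_n\rightharpoonup H$, then
$$N_n'(U_n)\to N'(U),\qquad N_n''(U_n)H_n\to N''(U)H\quad\text{strongly}.\tag{2.4}$$
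Consider the compact homotopy
$$w+\big(tN_n'+(1-t)N'\big)\big(tA_n^{-1}w+(1-t)A^{-1}w\big),\qquad0\le t\le1.$$
Let $w_n$ be a bounded sequence of its zeros, with $n\to\infty$ and arbitrary $t_n$. By (2.4), a subsequence converges strongly. By (2.2), its limit is a zero of $w+N'(A^{-1}w)$. The latter zeros are finite in number and nondegenerate. Take small disjoint balls around them. For large $n$, these balls contain all zeros of $w+N_n'(A_n^{-1}w)$. Each ball contains at least one, by invariance of the Leray–Schauder degree.

Suppose that, along a subsequence, one ball contains two zeros $A_nU_n\ne A_n\tilde U_n$. Both $U_n$ and $\tilde U_n$ converge weakly to the corresponding critical pair $U$. Since $N_n'$ is a polynomial of degree two, their normalized difference $H_n$ satisfies
$$A_nH_n=-N_n''\big(\tfrac12(U_n+\tilde U_n)\big)H_n .$$
By (2.2) and (2.4), any weak limit $H$ solves $AH+N''(U)H=0$, so $H=0$. Then $A_nH_n\to0$ strongly, which contradicts $\|H_n\|=1$.

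(iii) *The indices.* Let $U_n$ be the critical pair belonging to $y_i^n$. Then
$$G_n''(y_i^n)(h,h)=\max_{l\in V}\,(((A_n+N_n''(U_n))(h,l),(h,l)))\ge c\|h\|^2-K|\nabla h|_{L^4}^2 .$$
The imbedding $V\subset W^{1,4}$ is compact. Hence, for a fixed large $\lambda$, the forms $G_n''(y_i^n)+\lambda(\cdot,\cdot)_0$ and $G''(y_i)+\lambda(\cdot,\cdot)_0$ are uniformly coercive. Let $T_n,T$ be their solution operators, which are compact and selfadjoint on $L^2(\Omega)$.

Let $\xi_n\rightharpoonup\xi$ in $L^2$ and $h_n=T_n\xi_n$, and let $l_n$ be the maximizer above. The pairs $(h_n,l_n)$ are bounded. Along any weakly convergent subsequence, $A_n(h_n,l_n)$ converges strongly, by the equation and (2.4). Now (2.2) gives $h_n\rightharpoonup T\xi$ in $V$, and hence $h_n\to T\xi$ in $L^2$. It follows that $T_n\to T$ in the operator norm.

Nondegeneracy means that $1/\lambda$ is not an eigenvalue, and the index is the number of eigenvalues above $1/\lambda$. Both are therefore preserved for large $n$. Q.E.D.

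**Lemma 2.2.** *For each $F\in V$ there are $\theta_n\in C_c^\infty(\Omega)$ with $|\theta_n|_\infty\to0$ and $C(\theta_n,\theta_n)\to F$ in $V$.*

*Proof.* The set $\mathscr C$ of such $F$ is a closed cone. It is also closed under addition: we have $\|C(\theta',\theta)\|\le|\theta'|_\infty\|\theta\|$, and $\theta'$ can be chosen after $\theta$.

For $\chi\in C_c^\infty(\Omega)$ put $\theta_n=\sqrt2\,n^{-1}\chi\sin nx_1$. By (1.3),
$$B(\varphi,\theta_n,\theta_n)=-\int\chi^2(1+\cos2nx_1)\,\partial_2^2\varphi+O(n^{-1})\|\varphi\|.$$
Integrating by parts once in $x_2$ and once in $x_1$ shows that the oscillating term is $O(n^{-1})\|\varphi\|$. So $\mathscr C$ contains the element representing $\varphi\mapsto-\int\chi^2\partial_2^2\varphi$.

If $\mathscr C\ne V$, separation gives a nonzero $\varphi\in V$ with $\partial_2^2\varphi\ge0$. But $\int\partial_2^2\varphi=0$, so $\partial_2^2\varphi=0$ and $\varphi=0$. Q.E.D.

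**Theorem 2.1.** *If a member of $\mathscr E_{1/2}$ $\varepsilon$-realizes a list, then so does $E_v$ for some $v\in C_c^\infty(\Omega)$.*

*Proof.* Let $F,g$ be the data of the given functional. By Lemma 2.2, choose $\theta_n\to0$ uniformly with $F_n:=-\frac12C(\theta_n,\theta_n)\to F$. The sequence $(0,\theta_n)$ is admissible with $a=b=1$. By Lemma 2.1 and (2.3), a member of $\mathscr E_{1/2}$ with zero prestress $\varepsilon$-realizes the list.

The functionals $(v,\cdot)_0$, $v\in C_c^\infty(\Omega)$, are dense in $V^*$. A second application of Lemma 2.1, with $\varphi_n=\theta_n=0$, finishes the proof. Q.E.D.

## 3. A CHANGE OF THE MEMBRANE STIFFNESS

We now imitate a plate with large $\tau$ by corrugations which are small in $L^2$. A small corrugation can have a large effect because we combine it with a prestress close to buckling. The buckling mode is chosen so that the bending stiffness is affected much less than the membrane stiffness.

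Let $\mathbb D_R=\{|x|<R\}$. Let $X$ be the Hilbert space of functions $z\in H^2_{loc}(\mathbb R^2)$ with $\|z\|^2=\int|D^2z|^2<\infty$, taken modulo affine functions. The space $C_c^\infty(\mathbb R^2)$ is dense in $X$. For $\varphi\in C_c^\infty(\mathbb R^2)$ the form $B(\varphi,z,z)$ is weakly continuous, by (1.3).

**Lemma 3.1.** *Let $\eta\in C_c^\infty(\mathbb R^2)$, $|\eta|\le\frac12$, and $0<c\le\frac14$. Let $\mathscr K$ be a weakly sequentially continuous quadratic form on some $H^2(\mathbb D_{R_0})$, unchanged by adding affine functions. Suppose that*
$$\int\eta^2|D^2z|^2+\mathscr K(z)\le(1-2c)\|z\|^2\quad\text{on }X.$$
*Then for all large $R$ the left-hand side is at most $(1-c)\int_{\mathbb D_R}|D^2z|^2$ for every $z\in H^2(\mathbb D_R)$.*

*Proof.* Otherwise there are counterexamples $z_R$, $R\to\infty$, with $\int_{\mathbb D_R}|D^2z_R|^2=1$. They satisfy
$$\tfrac12\le\int_{\mathbb D_R}(1-c-\eta^2)|D^2z_R|^2<\mathscr K(z_R).$$
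After subtracting affine functions, a subsequence converges weakly in $H^2_{loc}$ to some $z\in X$. Lower semicontinuity and the hypothesis give $z=0$ in $X$. This contradicts $\mathscr K(z)\ge\frac12$. Q.E.D.

**Lemma 3.2.** *For every $M>0$ there are $R,\alpha,c>0$, a unit vector $e$ and functions $\varphi,\eta,\zeta\in C_c^\infty(\mathbb D_R)$, with $|\eta|\le\frac12$ and $\zeta\neq0$, such that $h(z)=\int_{\mathbb D_R}(|D^2z|^2-\varphi[z,z])$ satisfies*
$$h(z)\ge\int_{\mathbb D_R}(c+\eta^2)|D^2z|^2+\frac1\alpha\Big|\int\varphi D^2z\Big|^2\quad\text{for all }z\in H^2(\mathbb D_R),\tag{3.1}$$
$$\beta:=\frac1{h(\zeta)}\Big(\int\eta\,\partial_e^2\zeta\Big)^2>M\Big(\alpha+\int\eta^2\Big).\tag{3.2}$$

*Proof.* (i) Take a nonzero $\chi\in C_c^\infty(-1,1)$ and put
$$\varphi_\delta(x)=\chi\Big(\frac{|x|-1}\delta\Big),\qquad\lambda_\delta=\sup_{z\in X\setminus\{0\}}\frac{B(\varphi_\delta,z,z)}{\|z\|^2}.$$
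Let $u\ne0$ be a test function supported where $\chi''(x_1)<0$. For $z=u((x-(1,0))/\delta)$ the quotient tends to $-\|u\|^{-2}\int\chi''(x_1)(\partial_2u)^2>0$. Hence $\liminf_{\delta\to0}\lambda_\delta>0$.

Let $X_0\subset X$ consist of the functions $\sum_{|j|\le2}f_j(r)e^{ij\vartheta}$ in polar coordinates. After normalizing the affine part, $f_j$ and $f_j'$ are bounded by $K\|z\|$ near $r=1$. The bracket $[z,z]$ contains the derivatives $f_j''$ at most linearly. Therefore $|B(\varphi_\delta,z,z)|\le K\delta^{1/2}\|z\|^2$ on $X_0$.

Fix a small $\delta$ and put $\varphi_*=\varphi_\delta/\lambda_\delta$. The form $\|z\|^2-B(\varphi_*,z,z)$ is nonnegative and has a nonzero finite-dimensional kernel $N$. By rotational invariance and the last estimate, $N\perp X_0$. Since $D^2\varphi_*$ contains only the angular frequencies $0,\pm2$,
$$\int\varphi_*D^2z=\int zD^2\varphi_*=0\quad\text{for }z\in N.$$
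Let $z^\perp$ be the component of $z$ orthogonal to $N$. There are thus $c_0,\alpha>0$ such that, for all $0<t\le\frac12$,
$$\|z\|^2-(1-t)B(\varphi_*,z,z)\ge t\|z\|^2+c_0\|z^\perp\|^2+\frac1\alpha\Big|\int\varphi_*D^2z\Big|^2 .\tag{3.3}$$

(ii) Let $\zeta_1,\dots,\zeta_d$ be an orthonormal basis of $N$, and put $w=(\sum|D^2\zeta_i|^2)^{1/2}$. Each $\zeta_i$ solves $\Delta^2\zeta_i=[\varphi_*,\zeta_i]$. It is therefore smooth, and analytic for $|x|>2$. It is not affine there, since its angular Fourier coefficients solve linear ordinary differential equations and would then vanish identically.

So $\{w>0\}$ has infinite measure. Consequently $\partial_e^2\zeta_i/w\notin L^2(\{w>0\})$ for some $i$ and $e$. We can therefore choose $\eta_*\in C_c^\infty(\mathbb R^2)$ with
$$\int\eta_*^2w^2=1,\qquad\Big(\int\eta_*\partial_e^2\zeta_i\Big)^2>4M(\alpha+1).$$

Put $\varphi=(1-t)\varphi_*$ and $\eta=\frac12\sqrt t\,\eta_*$. Since $|D^2(z-z^\perp)|\le w\|z\|$, for small $t$ we have
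$$\int\eta^2|D^2z|^2\le\frac t2\|z\|^2+\frac t2|\eta_*|_\infty^2\|z^\perp\|^2\le\frac t2\|z\|^2+c_0\|z^\perp\|^2 ,$$
and also $|\eta|\le\frac12$ and $\int\eta^2\le1$. Now (3.3) and Lemma 3.1 give (3.1), with $c=t/4$, for all large $R$.

Finally, $\|\zeta_i\|^2-B(\varphi,\zeta_i,\zeta_i)=t$. The quotient in (3.2), formed for $\zeta_i$ over $\mathbb R^2$, thus exceeds $M(\alpha+1)$. It remains to approximate $\zeta_i$ by some $\zeta\in C_c^\infty(\mathbb R^2)$ and to enlarge $R$. Q.E.D.

**Lemma 3.3.** *For every $M\ge48$ there is an admissible sequence $(\varphi_n,\theta_n)$ with moduli $a,b$ such that*
$$1<ab\le4,\qquad\theta_n\rightharpoonup0\ \text{ in }L^2(\Omega),\qquad\lim|\theta_n|_0^2\le\frac{48|\Omega|}M(ab-1).\tag{3.4}$$

*Proof.* (i) *Construction.* Translate the disc of Lemma 3.2, with its functions, to the centre $(3R,0)$. Rotate it about the origin through the angles $j\pi/3$, $j=0,\dots,5$, and multiply the $j$-th copy of $\eta$ by $(-1)^j$. Repeat these six discs along a large multiple of the lattice $\mathbb Z+e^{i\pi/3}\mathbb Z$.

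We obtain periodic functions $\tilde\varphi,\tilde\theta$ supported in disjoint discs. Rotation through $\pi/3$ preserves $\tilde\varphi$ and changes the sign of $\tilde\theta$. Let $\nu$ be the number of discs per unit area. We choose the lattice so that $\nu\alpha\le\frac12$.

Define $\varphi_n,\theta_n$ as $\tilde\varphi(nx),\tilde\theta(nx)$, keeping only the discs contained in $\Omega$. Summing (3.1) over the discs gives (2.1).

(ii) *The limit operator.* For symmetric matrices $\xi,\sigma$ put
$$J(x;\xi,\sigma)=|\xi|^2-2\tilde\varphi\det\xi-2\tilde\theta\operatorname{cof}\xi:\sigma-|\sigma|^2,$$
$$\bar J(\xi,\sigma)=\min_z\max_f\,\langle J(\cdot\,;\xi+D^2z,\sigma+D^2f)\rangle.\tag{3.5}$$
Here $z,f$ are periodic $H^2$ functions and $\langle\cdot\rangle$ is the mean value. By (3.1) the problem is strictly convex in $z$ and strictly concave in $f$, modulo constants. So it has a saddle point $W_\Xi$ for each $\Xi=(\xi,\sigma)$. We use the letters $J,\bar J$ also for the symmetric matrices of these forms. Then $\bar J\Xi=\langle J(\Xi+D^2W_\Xi)\rangle$.

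We need the following fact. Suppose that $\Sigma_n\rightharpoonup\Sigma$ in $L^2_{loc}$, that $\operatorname{div}\operatorname{div}\Sigma_n$ does not depend on $n$, and that $u_n\rightharpoonup u$ in $H^2_{loc}$. Then $\Sigma_n:D^2u_n\to\Sigma:D^2u$ in distributions. This follows by testing with $\chi(u_n-u)$, $\chi\in C_c^\infty$.

Let $A_nU_n=w$. Along a subsequence $U_n\rightharpoonup U$, and the corresponding fluxes $\Sigma_n$ converge weakly to some $\Sigma$. On each compact subset of $\Omega$ we have $\Sigma_n=J(nx)D^2U_n$ for large $n$, and so
$$\Sigma_n:(\Xi+D^2W_\Xi)(nx)=D^2U_n:\big(J(\Xi+D^2W_\Xi)\big)(nx).$$
The fact above applies to both sides and gives $\Sigma=\bar JD^2U$.

The form $\bar J$ is invariant under rotation through $\pi/3$ combined with $\sigma\mapsto-\sigma$. Applying this symmetry three times shows that $\bar J$ has no mixed term. For unit vectors $e'$, the quantities
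$$a=\bar J(e'\otimes e',0),\qquad b=-\bar J(0,e'\otimes e')$$
are trigonometric polynomials of degree at most four with period $\pi/3$. Hence they are constant. By Plancherel's theorem,
$$\int\bar J(D^2z,D^2f)=a\|z\|^2-b\|f\|^2\quad\text{on }V\times V.$$
Thus $AU=w$. This proves (2.2) once we know that $a,b>0$.

(iii) *The moduli.* Take $f=0$ in (3.5) and use (3.1) on every disc. Since $\alpha^{-1}t^2-2t\ge-\alpha$, we get, for $\xi=e'\otimes e'$,
$$a\ge1+\min_z\langle|D^2z|^2-\tilde\varphi[z,z]-2\tilde\varphi\operatorname{cof}\xi:D^2z\rangle\ge1-\nu\alpha .$$
Next let $\xi=0$ and $\operatorname{cof}\sigma=e\otimes e$. Take $z=t\zeta$ on the unrotated disc of each cell and $z=0$ elsewhere. Estimating the maximum over $D^2f$ pointwise and using (3.1), we obtain
$$b\ge1+\frac\nu6\max_t\Big(2t\int\eta\,\partial_e^2\zeta-2t^2h(\zeta)\Big)=1+\frac{\nu\beta}{12}.$$
As $\nu\alpha\le\frac12$ and $\alpha\le\beta/48$, it follows that
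$$ab-1\ge\frac{\nu\beta}{48}\ge\frac M{48}\,\nu\int\eta^2=\frac M{48}\langle\tilde\theta^2\rangle .$$

For the upper bounds, the choice $z=0$ gives $a\le1+\langle\tilde\theta^2\rangle\le2$. The choice $f=0$ and (3.1) give
$$b\le1+\sup_z\langle2|\tilde\theta||D^2z|-\tilde\theta^2|D^2z|^2\rangle\le2.$$
Since $\langle\tilde\theta\rangle=0$ and $|\theta_n|_0^2\to|\Omega|\langle\tilde\theta^2\rangle$, (3.4) follows. Q.E.D.

**Theorem 3.1.** *For every attainable list and every $\varepsilon>0$ there is $v\in C_c^\infty(\Omega)$ such that $E_v$ $\varepsilon$-realizes the list.*

*Proof.* Let the list $(z_i,m_i)$ be $\varepsilon/2$-realized in $\mathscr E_\tau$ for all $\tau\ge\tau_*\ge1$. Apply Lemma 3.3 with $M$ so large that $192|\Omega|\tau_*/M<\varepsilon^2/2$. Put $\tau_j=\frac12(ab)^j$, and let $l$ be the first index with $\tau_l\ge\tau_*$. Then $\tau_l\le4\tau_*$.

Suppose that $E\in\mathscr E_{\tau_{j+1}}$ is regular with portrait $(y_i,m_i)$. Then $aE$ has the form $G$ with $\tau=\tau_j$. Lemma 2.1 and (2.3) give regular members of $\mathscr E_{\tau_j}$ with portraits $(y_i^n+\sqrt{\tau_j}\,\theta_n,m_i)$. Because $y_i^n\to y_i$ and $\theta_n\rightharpoonup0$ in $L^2$,
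$$\lim_n|y_i^n+\sqrt{\tau_j}\,\theta_n-z_i|_0^2\le|y_i-z_i|_0^2+\frac{48|\Omega|}M(\tau_{j+1}-\tau_j).$$
We carry out this step for $j=l-1,\dots,0$, taking $n$ large each time. The increments add up to less than $\varepsilon^2/2$. Hence a member of $\mathscr E_{1/2}$ $\varepsilon$-realizes the list, and Theorem 2.1 applies. Q.E.D.

## 4. REDUCTION TO POLYNOMIALS OF THE FOURTH DEGREE

We write $\ell(x)=(2\pi)^{-1}\log|x|$. We first construct a prestress with a single, radial buckling mode.

**Lemma 4.1.** *There are radial functions $\varphi,\varrho\in C_c^\infty(\mathbb D_1)$ with $\int\varrho=1$, and constants $R>1$, $0<c_1<\frac12$, such that $\zeta=\ell*\varrho$ solves $\Delta^2\zeta=[\varphi,\zeta]$ and*
$$B(\varphi,z,z)\le(1-2c_1)\int_{\mathbb D_R}|D^2z|^2\quad\text{for all }z\in H^2(\mathbb D_R)\text{ with }\int\varrho\,\Delta z=0.\tag{4.1}$$

*Proof.* Let $\chi(s)$ be smooth and nondecreasing, equal to $-1$ near $-\infty$ and to $1$ for $s\ge-1$, with $\chi'\le\frac13$ and $|\chi''|\le\frac13$. Then $\gamma=1-\chi^2+\chi'$ has compact support, $0\le\gamma\le2$ and $|\gamma'|\le1$.

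Let $u'=-\chi u$, with $u=e^{-s}/2\pi$ for $s\ge-1$. Putting $s=\log r$, define
$$\partial_r\varphi=-\gamma(s)/r,\qquad\partial_r\zeta=u(s),$$
with $\varphi=0$ and $\zeta=\ell$ for $r\ge1$. Both functions are smooth. Set $\varrho=\Delta\zeta$.

The angular Fourier components are orthogonal for both $\|z\|^2$ and $B(\varphi,z,z)$. For a test function $z=rf(s)e^{ij\vartheta}$, $j\ne0$, integration by parts gives
$$\|z\|^2=2\pi\int\big(|f''|^2+2(j^2+1)|f'|^2+(j^2-1)^2|f|^2\big)\,ds,$$
$$B(\varphi,z,\bar z)=2\pi\int\big(\gamma|f'|^2+(j^2-1)(\gamma'-\gamma)|f|^2\big)\,ds\le\tfrac12\|z\|^2 .$$
For radial $z\in X$ with $\partial_rz=p(s)$,
$$\|z\|^2-B(\varphi,z,z)=2\pi\int\big(p'^2+(1-\gamma)p^2\big)\,ds=2\pi\int(p'+\chi p)^2\,ds .$$
So this form is nonnegative on $X$, and its kernel is $\mathbb R\zeta$. This gives the equation for $\zeta$. By compactness, for some small $c_1$,
$$B(\varphi,z,z)-\|\zeta\|^{-2}\Big(\int\varrho\,\Delta z\Big)^2\le(1-4c_1)\|z\|^2\quad\text{on }X.$$
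Lemma 3.1 with $\eta=0$ yields (4.1). Q.E.D.

Let $\mathscr H$ be the space of harmonic functions in $L^2(\Omega)$. The Laplacian maps $V$ isometrically onto $\mathscr H^\perp$. For a signed measure $\mu$ with compact support in $\Omega$, define $k_\mu\in\mathscr H$ and $u_\mu$ by
$$(k_\mu,h)_0=\int h\,d\mu\quad\text{for all }h\in\mathscr H,\qquad u_\mu=\ell*(\mu-k_\mu),$$
where $k_\mu$ is extended by zero.

Fix distinct points $p_1,\dots,p_N\in\Omega$, and identify $s\in\mathbb R^N$ with the measure $\sum s_j\delta_{p_j}$. Let $\kappa_j\in\mathbb R$, and let $\psi\in C_c^\infty(\Omega\setminus\{p_1,\dots,p_N\})$ satisfy $|\psi|_\infty\le c_1$. Introduce the quadratic form
$$Q(s)=\sum\kappa_js_j^2+|k_s|_0^2+\min_{w\in V}\{\|w\|^2-B(\psi,u_s+w,u_s+w)\},\tag{4.2}$$
and denote the minimizer by $w_s$.

**Lemma 4.2.** *Let $d_j>0$ and $b\in\mathbb R^N$. If $P(s)=\frac12Q(s)+\frac14\sum d_js_j^4-b\cdot s$ is regular with portrait $(s^i,m_i)$, then the list $(u_{s^i}+w_{s^i},m_i)$ is attainable.*

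*Proof.* We use the functions of Lemma 4.1, and write $k_j,u_j,w_j$ for the functions belonging to $\delta_{p_j}$. Since $\nabla\zeta\in L^4(\mathbb R^2)$, there is $\chi\in X$ such that
$$((\chi,z))=-\int\operatorname{cof}D^2z\,\nabla\zeta\cdot\nabla\zeta\quad\text{for all }z\in X.$$
It is nonzero, because $((\chi,\varphi))=\|\zeta\|^2$.

Let $\tau=1/(2\rho^2)$ with $\rho\to0$, and put
$$\rho_j=\|\chi\|d_j^{-1/2}\rho,\qquad\varphi_j=\varphi\Big(\frac{x-p_j}{\rho_j}\Big),\qquad\varrho_j=\rho_j^{-2}\varrho\Big(\frac{x-p_j}{\rho_j}\Big).$$
We choose the prestress
$$F=\psi+\sum(1-\epsilon_j)\varphi_j,\qquad\epsilon_j=\kappa_j/|\varrho_j|_0^2=O(\rho^2).$$
The forms $h(y,z)=((y,z))-B(F,y,z)$ are bounded uniformly in $\rho$.

(i) *The quadratic part.* By the mean value property, the projection of $\varrho_j$ onto $\mathscr H$ is $k_j$. Hence $\zeta_j=\ell*(\varrho_j-k_j)$ belongs to $V$. It equals $u_j$ for $|x-p_j|\ge\rho_j$, and it tends to $u_j$ in $L^2$. Moreover,
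$$((\zeta_j,z))=(\varrho_j,\Delta z)_0=B(\varphi_j,\ell*\varrho_j,z)\quad\text{for }z\in V.\tag{4.3}$$
Let $W_\rho$ be the orthogonal complement of $\zeta_1,\dots,\zeta_N$ in $V$. By (4.1) and (4.3), $h$ is uniformly coercive on $W_\rho$ for small $\rho$. From (4.3) we also get
$$h(\zeta_j,z)=\epsilon_j((\zeta_j,z))-B(\psi,u_j,z)-\sum_l(1-\epsilon_l)B(\varphi_l,r_{jl},z),\tag{4.4}$$
where $r_{jj}=-\ell*k_j$ and $r_{jl}=u_j$ for $l\ne j$. Near $p_l$, the function $r_{jl}$ is smooth, independent of $\rho$, and satisfies $\Delta r_{jl}=-k_j$. Consequently
$$h(\zeta_j,w)=-B(\psi,u_j,w)+O(\rho)\|w\|\quad\text{for }w\in W_\rho.\tag{4.5}$$

Now take $z=\zeta_i$ in (4.4). The terms with $l\ne i$ are $O(\rho^2)$. The second identity in (4.3) is local, so
$$B(\varphi_i,r_{ji},\zeta_i)=(\varrho_i,\Delta r_{ji})_0+O(\rho^2)=-(k_i,k_j)_0+O(\rho^2).$$
Hence
$$h(\zeta_i,\zeta_j)\to\kappa_j\delta_{ij}+(k_i,k_j)_0-B(\psi,u_i,u_j).\tag{4.6}$$

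Choose $w_j^\rho\in W_\rho$ so that $\hat\zeta_j=\zeta_j+w_j^\rho$ is $h$-orthogonal to $W_\rho$. By (4.5), $w_j^\rho$ is bounded in $V$. A fixed $z\in C_c^\infty(\Omega)$ is at distance $O(\rho)$ from $W_\rho$, and $B(\varphi_l,z,w_j^\rho)=O(\rho)$. Therefore every weak limit $w$ of $w_j^\rho$ satisfies $((w,z))=B(\psi,u_j+w,z)$. This means that $w_j^\rho\rightharpoonup w_j$. By (4.5) and (4.6),
$$h(\hat\zeta_i,\hat\zeta_j)\to\kappa_j\delta_{ij}+(k_i,k_j)_0-B(\psi,u_i,u_j+w_j),$$
which is the matrix of $Q$. In the coordinates $y=\sum s_j\hat\zeta_j+w$, $w\in W_\rho$, we thus have
$$h(y,y)=Q_\rho(s)+h(w,w),\qquad Q_\rho\to Q.$$

(ii) *The quartic part.* In $L^4(\Omega)$,
$$\rho^{1/2}\nabla y=\sum s_j\,\rho^{1/2}\nabla(\ell*\varrho_j)+O(\rho^{1/2})(|s|+\|w\|).$$
The functions $\rho^{1/2}\nabla(\ell*\varrho_j)$ are bounded in $L^4$ and concentrate at distinct points. So their mixed products tend to zero in $L^2$.

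Put $\chi_j=\rho\,\chi((x-p_j)/\rho_j)$, and let $\Pi$ be the orthogonal projection of $X$ onto $V$. By (1.3) and scaling,
$$\Big\|\rho\,C(y,y)-\sum s_j^2\,\Pi\chi_j\Big\|\le o(1)(|s|+\|w\|)^2 .$$
Approximating $\chi$ by test functions shows that $\Pi\chi_j-\chi_j\to0$ and $((\chi_i,\chi_j))\to d_j\delta_{ij}$. Therefore
$$\Big|\rho^2\|C(y,y)\|^2-\sum d_js_j^4\Big|\le o(1)(|s|+\|w\|)^4 .\tag{4.7}$$

(iii) *The critical points.* Choose $g$ in (1.6) so that $((g,y))=b\cdot s$. Then $E(y)-P(s)-\frac12h(w,w)$ tends to zero uniformly on bounded sets of $(s,w)$. It is a polynomial of degree at most four, so its derivatives also tend to zero. At a critical point,
$$Q_\rho(s)+h(w,w)+\rho^2\|C(y,y)\|^2=b\cdot s .$$
This first gives $\|w\|\le K(1+|s|)$. Then (4.7) gives $|s|\le K$.

We identify the spaces $(W_\rho,h)$ isometrically with one Hilbert space and apply Lemma 1.1. Since $\hat\zeta_j\to u_j+w_j$ in $L^2$, the assertion follows. Q.E.D.

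The term $|k_s|_0^2$ in (4.2) is an interaction through the clamped edge. We remove it by placing further points on a closed curve, where they act as a hinge. A small $\psi$ can then produce a multiple of any quadratic form.

Let $Z$ map $\Omega$ conformally onto $\mathbb D_1$. Fix $0<r<1$ and put $\omega=Z^{-1}(\mathbb D_r)$. For $p\in\omega$, let $G_p$ solve $\Delta G_p=\delta_p$ in $\omega$ with $G_p=0$ on $\partial\omega$, and extend it by zero.

**Theorem 4.1.** *Let $p_1,\dots,p_m\in\omega$ be distinct, and let*
$$P(\xi)=\tfrac14\sum_{j=1}^md_j\xi_j^4+q(\xi),\qquad d_j>0,\tag{4.8}$$
*where $q$ is any polynomial of degree at most two. If $P$ is regular with portrait $(\xi^i,m_i)$, then the list $(\sum_ja_j\xi_j^iG_{p_j},m_i)$ is attainable for all $a_1,\dots,a_m\in\mathbb R$.*

*Proof.* By passing to a limit we may assume that all $a_j\ne0$, and by rescaling the variables that all $a_j=1$. Drop the constant term of $q$ and write $q(\xi)=\frac12A(\xi)-b\cdot\xi$, with a quadratic form $A$. Put $G_\xi=\sum\xi_jG_{p_j}$. Fix a disc $D_0$ whose closure lies in $\{|Z|<r^2\}\setminus\{p_1,\dots,p_m\}$.

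(i) *An interior estimate.* For $x$ in a small neighbourhood of $\bar D_0$, the function
$$h_x(p)=\ell(x-p)-\frac1{2\pi}\log\left|\frac{r\,(Z(p)-Z(x))}{r^2-\overline{Z(x)}\,Z(p)}\right|$$
is harmonic in all of $\Omega$ and bounded uniformly in $x$. On $\partial\omega$ it equals $\ell(x-p)$. Thus $\ell*\mu(x)=(h_x,k_\mu)_0$ for every measure $\mu$ on $\partial\omega$. Interior estimates for harmonic functions, together with $|D^2(\ell*k_\mu)|_0\le|k_\mu|_0$, give
$$|D^2u_\mu|_{L^2(D_0)}\le K|k_\mu|_0\quad\text{for all measures }\mu\text{ on }\partial\omega.\tag{4.9}$$

(ii) *The effect of $\psi$.* For $\psi\in C_c^\infty(D_0)$, let $T\psi$ be the quadratic form $\xi\mapsto-B(\psi,G_\xi,G_\xi)$. In $D_0$ write $G_{p_j}=\operatorname{Re}f_j$ with $f_j$ holomorphic. Then
$$[G_{p_i},G_{p_j}]=-2\operatorname{Re}\big(f_i''\,\overline{f_j''}\big).$$
Each $f_j''$ continues meromorphically to $\omega$ with its only pole at $p_j$. These functions are therefore linearly independent. By polarization, so are the products $f_i''\overline{f_j''}$. Hence $T$ maps onto the space of all quadratic forms. We fix a finite-dimensional subspace $\Psi\subset C_c^\infty(D_0)$ on which $T$ is bijective.

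(iii) *The hinge.* Let $\mu_j$ be the harmonic measure of $\omega$ at $p_j$, and put $\mu_\xi=-\sum\xi_j\mu_j$. Then
$$k_{\xi+\mu_\xi}=0,\qquad u_{\xi+\mu_\xi}=G_\xi .$$
We add the points $Z^{-1}(re^{2\pi il/L})$, $l=1,\dots,L$, and write $s=(\xi,\sigma)$ with $\sigma\in\mathbb R^L$. For a small $\delta>0$, we take $\kappa_j=0$ at the original points and $\kappa_j=\delta L$ at the new ones. Put
$$S(\xi,\sigma,w)=\delta L|\sigma|^2+|k_{\xi+\sigma}|_0^2+\|w\|^2 .$$
Note that the total variation of the measure $\sigma$ is at most $(L|\sigma|^2)^{1/2}$.

Move the mass of $\mu_\xi$ on each of the $L$ arcs to its initial point. The resulting $\sigma$ satisfies $L|\sigma|^2\le K|\xi|^2$, and $k_{\xi+\sigma}\to0$ as $L\to\infty$. We can thus fix $L=L(\delta)$ so that
$$S_0(\xi):=\min_{\sigma,w}S(\xi,\sigma,w)\le K\delta|\xi|^2 .$$
Here and below, $K$ does not depend on $\delta$.

The minimizer $(\sigma_\xi,0)$ is linear in $\xi$. The total variation of $\sigma_\xi$ is at most $K|\xi|$, and $k_{\xi+\sigma_\xi}\to0$ as $\delta\to0$. Hence any weak* limit of $\sigma_\xi-\mu_\xi$ is a real measure on $\partial\omega$ annihilating all powers $Z^n$, $n\ge0$, and so it is zero. The map $p\mapsto u_{\delta_p}$ is continuous from $\partial\omega$ into $L^2(\Omega)$ and into $H^2(D_0)$. We conclude that
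$$\bar u_\xi:=u_{\xi+\sigma_\xi}\to G_\xi\quad\text{in }L^2(\Omega)\text{ and in }H^2(D_0).\tag{4.10}$$

(iv) *The choice of $\psi$.* Let $\psi\in\Psi$, and put $S_\psi(\xi)=\min_\sigma Q(\xi,\sigma)$. With $\sigma=\sigma_\xi+\sigma'$ and $u'=u_{\sigma'}+w$, we have
$$S_\psi(\xi)=S_0(\xi)+\min_{\sigma',w}\{S(0,\sigma',w)-B(\psi,\bar u_\xi+u',\bar u_\xi+u')\}.$$
By (4.9), $|D^2u'|^2_{L^2(D_0)}\le KS(0,\sigma',w)$. Therefore, when $|\psi|_\infty$ is below a constant independent of $\delta$, this minimization is strictly convex. Its solution satisfies
$$S(0,\sigma',w)\le K|\psi|_\infty^2|\xi|^2 .\tag{4.11}$$
Together with (4.10) this gives, as $\delta\to0$,
$$S_\psi=T\psi+O(\delta)+o(1)|\psi|_\infty+O(|\psi|_\infty^2).$$
For a large fixed $K_1$ and small $\delta$, the continuous map $\psi\mapsto\psi-T^{-1}(S_\psi-\delta A)$ thus sends the ball $\{\psi\in\Psi:|\psi|_\infty\le K_1\delta\}$ into itself. Brouwer's theorem provides $\psi$ with $S_\psi=\delta A$. For this $\psi$,
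$$Q(\xi,\sigma)=\delta A(\xi)+Q'(\sigma-\sigma_\xi^*),$$
where $Q'$ is positive definite and $\sigma^*_\xi$ is linear in $\xi$.

At $s=(\xi,\sigma_\xi^*)$, (4.11) shows that $\sigma_\xi^*-\sigma_\xi$ has total variation $O(\delta^{1/2})$ and that $\|w_s\|=O(\delta)$. Hence, by (4.10),
$$u_s+w_s\to G_\xi\quad\text{in }L^2(\Omega)\text{ as }\delta\to0.\tag{4.12}$$

(v) *Conclusion.* For fixed $\delta$ and $t>0$, the polynomial
$$\delta P(\xi)+\tfrac12Q'(\sigma-\sigma_\xi^*)+\frac t4\sum\sigma_l^4$$
has the form required in Lemma 4.2. At its critical points,
$$\delta\,\xi\cdot\nabla P(\xi)+Q'(\sigma-\sigma_\xi^*)+t\sum\sigma_l^4=0,$$
so they are bounded uniformly in $t$. By Lemma 1.1 it is regular for small $t$, and its portrait tends to $((\xi^i,\sigma^*_{\xi^i}),m_i)$. We apply Lemma 4.2, let $t\to0$, and then let $\delta\to0$ using (4.12). Q.E.D.

## 5. PROOF OF THE MAIN THEOREM

It remains to find polynomials (4.8) with a prescribed portrait. Approximation on a ball is not sufficient, because critical points outside the ball must be excluded.

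**Lemma 5.1.** *Let $P_0$ be a smooth regular function on $\mathbb R^n$ with portrait $(\xi^i,m_i)$, equal to $\frac12|\xi|^2$ outside a compact set. For every $\varepsilon>0$ there is a regular polynomial (4.8) on some $\mathbb R^m$, $m\ge n$, with a portrait $(\tilde\xi^i,m_i)$ such that the first $n$ coordinates of $\tilde\xi^i$ are within $\varepsilon$ of $\xi^i$.*

*Proof.* Put
$$\Theta(t)=\max_s\big(ts-\tfrac12s^2-\tfrac14s^4\big).$$
Then $\Theta''(t)=(1+3s^2)^{-1}$, where $s+s^3=t$. So $\Theta''$ is even, bounded, and decreases to zero on $(0,\infty)$. In particular, $\Theta'''$ is a nonzero integrable function.

Let $\mathscr R$ be the convex cone of functions
$$f(\xi)=q(\xi)-\sum_j\alpha_j\Theta(l_j(\xi)),\tag{5.1}$$
where the sum is finite, $\deg q\le2$, $\alpha_j>0$, and the $l_j$ are affine. We say that $f_\nu$ *approaches* $f$ if $f_\nu\to f$ in $C^2_{loc}$ and
$$\xi\cdot\nabla(f_\nu-f)\ge-\epsilon_\nu(1+|\xi|^2)\quad\text{on }\mathbb R^n,\qquad\epsilon_\nu\to0.\tag{5.2}$$
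Condition (5.2) follows from the local convergence whenever $\nabla(f_\nu-f)$ is uniformly bounded. The functions approached by members of $\mathscr R$ form a convex cone $\overline{\mathscr R}$. By a diagonal argument, this cone is closed under approaching.

First let $n=1$. If $w\ge0$ is bounded, piecewise continuous and compactly supported, then $-w*\Theta\in\overline{\mathscr R}$. To see this, replace $w$ by atomic measures of the same mass and use the boundedness of $\Theta''$.

Let $e_R$ be the function $-1_{[-R,R]}*\Theta$ minus its Taylor polynomial of degree two at $0$. Then
$$e_R''(t)=\int_{-R}^R\Theta''-\int_{t-R}^{t+R}\Theta''\ge0 .$$
Hence $te_R'(t)\ge0$, and $e_R\to0$ in $C^2_{loc}$ as $R\to\infty$. For any $w\in C_c^\infty(\mathbb R)$ and large $R$, the function $w*\Theta+|w|_\infty e_R$ belongs to $\overline{\mathscr R}$, and it approaches $w*\Theta$. Thus $w*\Theta\in\overline{\mathscr R}$ without any sign condition on $w$. In particular, $w*\Theta'''=w'''*\Theta\in\overline{\mathscr R}$.

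Choose $\lambda\ne0$ at which the Fourier transform of $\Theta'''$ does not vanish. Taking for $w$ wider and wider cutoffs of $\cos(\lambda t+\beta)$, we find that $\cos(\lambda t+\beta)\in\overline{\mathscr R}$ for every $\beta$.

For general $n$, the substitution $t=e\cdot\xi/\lambda$ shows that $\cos(e\cdot\xi+\beta)\in\overline{\mathscr R}$ for all $e\in\mathbb R^n$. By Fourier inversion, $P_0-\frac12|\xi|^2$ is a $C^2_{loc}$ limit of positive combinations of these functions, with uniformly bounded gradients. Hence $P_0\in\overline{\mathscr R}$.

Let $f_\nu\in\mathscr R$ approach $P_0$. By (5.2), the functions $f_\nu+\nu^{-1}\sum\xi_i^4$ have a positive radial derivative outside a fixed ball for large $\nu$. By Lemma 1.1 they are then regular, and their portraits tend to that of $P_0$. Write $f_\nu$ in the form (5.1) and put
$$P(\xi,s)=\nu^{-1}\sum_i\xi_i^4+q(\xi)+\sum_j\alpha_j\big(\tfrac14s_j^4+\tfrac12s_j^2-s_jl_j(\xi)\big).$$
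This polynomial has the form (4.8). Its Hessian in $s$ is positive definite everywhere, and $\min_sP=f_\nu+\nu^{-1}\sum\xi_i^4$. The critical points of the two functions therefore correspond bijectively, with nondegeneracy and indices preserved. Q.E.D.

*Proof of Theorem 1.1.* The functions $G_p$, $p\in\omega$, span a dense subspace of $L^2(\omega)$, since a function orthogonal to all of them has zero Green potential. Take $r$ close to $1$. We can then approximate all the $z_i$, as closely as we wish, by sums
$$\sum_{j=1}^n\xi_j^iG_{p_j}.$$
We may assume that $n\ge2$, that $n\ge\max m_i$, and that the points $\xi^1,\dots,\xi^k\in\mathbb R^n$ are distinct.

Near a noncritical point, a smooth function on $\mathbb R^n$ can be modified so as to create exactly two nondegenerate critical points, of indices $j$ and $j+1$, for any $0\le j<n$ ([11], Lemma 8.2). Starting from $\frac12|\xi|^2$, create $r_j$ such pairs for each $j$. By (1.5), the resulting indices are $m_1,\dots,m_k$. Since $n\ge2$, a compactly supported diffeomorphism moves the critical points to the corresponding $\xi^i$. We obtain a function $P_0$ as in Lemma 5.1.

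Apply Theorem 4.1 to the polynomials given by that lemma. We take $a_j=1$ for $j\le n$ and $a_j=0$ for $j>n$, with any further distinct points $p_j\in\omega$. It follows that $(z_i,m_i)$ is a limit of attainable lists, and hence is attainable. Theorem 3.1 supplies the load. Q.E.D.

## 6. CONSEQUENCES FOR THE OPTIMAL CONTROL PROBLEMS

An equilibrium is called *stable* if it is a local minimizer of $E_v$. For regular $E_v$ this means that its index is zero.

**Theorem 6.1.** *Let $\mathscr M_0\subset\mathscr M$ be nonempty compact subsets of $L^2(\Omega)$, and let $\varepsilon>0$. Then there is $v\in C_c^\infty(\Omega)$ such that, in the Hausdorff distance of $L^2(\Omega)$, the set $\mathscr S(v)$ is within $\varepsilon$ of $\mathscr M$ and the set of stable equilibria is within $\varepsilon$ of $\mathscr M_0$.*

*Proof.* Take $\varepsilon/2$-nets in $\mathscr M_0$ and $\mathscr M$, with $n_0$ and $n_1$ points respectively. List the points of the first net with index $0$. Add $n_0-1$ copies of one of them with index $1$. Add each point of the second net twice, with indices $1$ and $2$. Then
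$$\sum t^{m_i}=1+(1+t)(n_0-1+n_1t),$$
and Theorem 1.1 applies with $\varepsilon/2$. Q.E.D.

Let $U_t=\{v\in L^2(\Omega):|v|_0\le t\}$. For a cost $\mathscr J$ depending on the state only, the values of Problems $P_1$ and $P_2$ of [2] are
$$J_1(t)=\inf_{v\in U_t}\ \inf_{y\in\mathscr S(v)}\mathscr J(y),\qquad J_2(t)=\inf_{v\in U_t}\ \sup_{y\in\mathscr S(v)}\mathscr J(y).$$

**Theorem 6.2.** (i) *If $\mathscr J$ is continuous on $L^2(\Omega)$, then*
$$\lim_{t\to\infty}J_1(t)=\lim_{t\to\infty}J_2(t)=\inf_{L^2(\Omega)}\mathscr J .$$

(ii) *If $\Gamma$ is of class $C^\infty$, there are $z\in C_c^\infty(\Omega)$ and $c>0$ such that $\|y-z\|_{H^1}\ge c$ for every stable equilibrium $y$ of every load. For $\mathscr J(y)=\|y-z\|_{H^1}^2$ we then have $J_1(t)=0$ for large $t$, while $J_2(t)\ge c^2$ for all $t$.*

*Proof.* (i) Both functions are nonincreasing, and $\inf\mathscr J\le J_1\le J_2$. By Theorem 1.1 with $k=1$, every element of $L^2(\Omega)$ is a limit of functions, each of which is the only equilibrium of its load. This gives the opposite inequality in the limit.

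(ii) The second variation
$$E_v''(y)(h,h)=\|h\|^2+2\|C(y,h)\|^2+((C(y,y),C(h,h)))\tag{6.1}$$
does not depend on $v$. Fix $h\in C_c^\infty(\Omega)$ with $C(h,h)\ne0$. Apply Lemma 2.2 to $F=-\lambda C(h,h)$ with a large $\lambda$. By (1.4), $C(\theta_n,h)\to0$. So (6.1) is negative at $y=z:=\theta_n$ for a large $n$.

Elliptic regularity gives $C(h,h)\in C^2(\bar\Omega)$. By (1.3) and (1.4), the expression (6.1) is therefore continuous in $y\in V$ with respect to the $H^1$ norm. Hence an $H^1$ neighbourhood of $z$ contains no stable equilibrium of any load.

Every load has a stable equilibrium, namely a minimizer of $E_v$. This proves $J_2(t)\ge c^2$. On the other hand, $z$ is an equilibrium for the load $\Delta^2z+[C(z,z),z]\in L^2(\Omega)$, so $J_1(t)=0$ for large $t$. Q.E.D.

**Remark 6.1.** Three tracking costs are proposed in [2], Remark 4.3. Theorem 6.2 treats those given by the $L^2$ and $H^1$ norms. We do not know whether Theorem 1.1 holds in the third norm, the uniform one, for continuous shapes vanishing on $\Gamma$.
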